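# Lag Selection with $\ell_0$ Constraints for Stationary Time Series: Hardness and Computational Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Lag selection asks for the $s$ past values that best predict a time series. Efficient methods are known to match this optimum only after enlarging the model by a factor that grows with the condition number $\kappa$. Existing lower bounds use unstructured designs, so they leave open whether the Toeplitz design of an autoregression is easier. We show that it is not, in two senses. First, for a scalar Gaussian autoregression with constant condition number $\kappa$, it is NP-hard to match the best $s$-lag predictor using $c\kappa s$ lags, even when the model is known. This determines the necessary enlargement up to the absolute constant $c$. The previous bound of this kind was $\kappa^{1-\gamma}$, for general designs and under the Small-Set Expansion Hypothesis. Second, we prove an information–computation gap for correctly specified sparse autoregressions with two seasonal periods. From $T$ samples, $\ell_0$-constrained least squares recovers the lags exactly, with estimation error about $T^{-3/4}$ and excess risk about $T^{-1}$. Unless NP = RP, no efficient estimator recovers the lags or has estimation error polynomially below $T^{-1/2}$, and no efficient $s$-lag estimator has excess risk polynomially below $T^{-1/2}$.

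## 1. Introduction

An autoregression with few active lags is both a forecasting rule and a description of the data, since its lags name the cycles that drive the series. This has made $\ell_0$-constrained least squares a popular tool for quantifying periodicity (Chen et al., 2025). The problem is nonconvex, and it is natural to ask how much of its performance an efficient algorithm can retain.

**What efficient methods achieve.** Yuan & Ding (2026) analyze iterative hard thresholding (IHT) and greedy pursuit for $\alpha$-mixing Gaussian processes. Following Jain et al. (2014), they show that IHT with $O(\kappa^2s)$ lags fits the data as well as the best model with $s$ lags. Their estimation bound scales with the inverse of the smallest covariance eigenvalue. Their simulations succeed without any enlargement, which raises the hope that these losses can be removed for time series.

**Lower bounds: a gap between general designs and time series.** For general designs, losses of both kinds are conditionally necessary (Zhang et al., 2014; Lin et al., 2026). These proofs choose the Gram matrix and the response freely. In an autoregression, one autocovariance sequence determines both.

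This restriction is severe. If the spectral density varies by at most a factor $\kappa$, Parseval's identity shows that at most $\kappa/\eta^2$ lags have autocorrelation above $\eta$. The strong correlations therefore form a bounded-degree abelian Cayley graph, which looks like a grid. The Laplacian of an expander cannot be placed entry by entry in such a matrix.

**Our contributions.** We show that both computational barriers persist for a single stationary series.

- **A hard circulant design:** Proposition 3.1 encodes a unique game in a circulant matrix of constant condition number.
- **The optimal sparsity inflation:** Theorem 3.2 shows that matching the best $s$-lag predictor with $c\kappa s$ lags is NP-hard. Together with Axiotis & Sviridenko (2021), this identifies the inflation needed in polynomial time as $\Theta(\kappa)$.
- **A gap for sparse seasonal models:** Theorem 3.4 separates $\ell_0$-constrained least squares from efficient estimators by polynomial factors in $T$. For lag recovery and estimation, the output of the estimator is unrestricted.

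**Paper organization.** Section 1.1 covers earlier work and notation, and Section 2 sets up the problem. Section 3 states the results and explains the constructions. Section 4 discusses their limitations. All proofs are in the appendices.

### 1.1. Related Work and Notations

**Sparse regression for time series.** Basu & Michailidis (2015) and Wong et al. (2020) analyze the Lasso under dependence, and Yuan & Ding (2026) analyze exact sparse methods. These are upper bounds under eigenvalue conditions. For general designs, Axiotis & Sviridenko (2021; 2022) reduce the inflation from $O(\kappa^2)$ to $O(\kappa)$. Kelner et al. (2021; 2023) show that some kinds of structure, such as low treewidth or few outlying eigenvalues, do overcome poor conditioning.

**Hardness of sparse regression.** Natarajan (1995), Foster et al. (2015) and Gupte & Vaikuntanathan (2021) prove hardness of exact and approximate subset selection. Two works are closest to ours. Lin et al. (2026) rule out inflation $O(\kappa^{1-\gamma})$ under a randomized form of the Small-Set Expansion Hypothesis. Zhang et al. (2014) show, assuming NP $\not\subset$ P/poly, that efficient estimators with $s$-sparse output cannot attain the minimax prediction risk on certain fixed designs. Neither construction is Toeplitz.

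**Borrowed ideas.** The long code and its list decoding come from the PCP literature (Bellare et al., 1998; Khot, 2002). We also use the fourth-moment bound for Sidon sets (Rudin, 1960), an extension argument in the style of Donoho & Stark (1989), and four-cycle counting (Chung et al., 1989). Hiding a hard instance below the noise level is due to Zhang et al. (2014). Our seasonal instances resemble those of discrete tomography (Gardner et al., 1999), and their numerical tags follow Garey & Johnson (1979).

**Notation.** We identify a sequence $v=(v_k)$ with $v(z)=\sum_kv_kz^k$. Integrals are over the unit circle with normalized measure. We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the support size. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Preliminaries

**Autoregressive model.** Consider the stationary scalar process
$$Z_t=\sum_{k=1}^d\theta_k^*Z_{t-k}+E_t,\qquad E_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$
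We assume that $A(z)=1-\theta^*(z)$ is *stable*, meaning that it has no zero in the closed unit disk. The process is then geometrically $\alpha$-mixing, with spectral density $1/|A|^2$. Put $X_t=(Z_{t-1},\dots,Z_{t-d})^\top$ and $\Sigma=\mathrm{Cov}(X_t)$. The condition number of $\Sigma$ is at most
$$\kappa(A):=\max_{|z|=1}|A(z)|^2\Big/\min_{|z|=1}|A(z)|^2 .$$
The excess prediction risk of $\theta\in\mathbb R^d$, and its minimum over $s$-lag models, are
$$\mathcal E(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)=\int\frac{|\theta-\theta^*|^2}{|A|^2},\qquad \mathcal E_s=\min_{\|\theta\|_0\le s}\mathcal E(\theta).\tag{1}$$

**Best subset estimator.** Given $T+d$ consecutive observations, $\ell_0$-constrained least squares solves
$$\min_{\|\theta\|_0\le s}\ \frac1{2T}\sum_{t=1}^T(Z_t-\theta^\top X_t)^2.\tag{2}$$

**Complexity facts.** Real numbers, including observations, are represented with polynomially many bits.

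A *unique game* with alphabet $[m]$ is a loopless multigraph in which each edge $e=(u_0,u_1)$ carries a permutation $\sigma_e$ of $[m]$. A labeling $\ell$ satisfies $e$ if $\ell(u_1)=\sigma_e(\ell(u_0))$. The *value* is the largest fraction of edges satisfied by one labeling. The following consequence of the 2-to-2 theorem is unconditional.

**Fact 2.1** (Dinur et al., 2018; Khot et al., 2023). *For every $\delta_0>0$ there is an $m$ such that it is NP-hard to distinguish unique games with alphabet $[m]$ and value at least $1/3$ from those with value at most $\delta_0$.*

**Fact 2.2** (Valiant & Vazirani, 1986). *Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every circuit that has exactly one. Then* NP = RP.

## 3. Hardness of $\ell_0$-Constrained Lag Selection

We first build a hard circulant design and turn it into an autoregression. We then treat correctly specified sparse models.

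### 3.1. A Hard Circulant Design

It is convenient to specify the inverse covariance. We take it to be $J=q^{-1}I+\Psi$ with $0\preceq\Psi\preceq I$, so that its condition number is at most $q+1$. Let $b$ be the covariance between the regressors and the response. A coefficient vector $z$ reduces the prediction error by
$$\mathrm{gain}(z)=2\langle b,z\rangle-z^\top J^{-1}z .$$
If $v$ agrees with $b$ on the support of $z$, completing the square gives
$$\mathrm{gain}(z)=2\langle v,z\rangle-z^\top J^{-1}z\le v^\top Jv.\tag{3}$$
Thus $v$ certifies that a support is poor. The next result supplies a good sparse vector in one case, and certificates for all small supports in the other.

**Proposition 3.1** (Circulant gap instances). *There is an absolute constant $C_0$ such that, for each integer $q\ge2$, a deterministic polynomial-time algorithm maps a Boolean formula to a real symmetric $N\times N$ circulant matrix $0\preceq\Psi^\circ\preceq I$ and a unit vector $b^\circ$ with the following properties.*

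- **(Satisfiable)** *There are vectors $z_0,z_1$ and a number $\mu\ge1/3$ with $\|z_0+z_1\|_0\le2N/q$ and*
$$\langle b^\circ,z_0+z_1\rangle=\|z_0\|^2=\mu,\qquad\|z_1\|^2\le q\mu,\qquad z_1^\top\Psi^\circ z_1\ge\Big(1-\frac1{2q}\Big)\|z_1\|^2.$$
- **(Unsatisfiable)** *For every $S\subseteq\mathbb Z_N$ there is a vector $v$ that agrees with $b^\circ$ on $S$ and satisfies*
$$\|v\|^2+q\,v^\top\Psi^\circ v\le C_0\sqrt{|S|/N}+1/200 .$$

The proof is in Appendix A. It arranges the lags as $\mathbb Z_P\times\mathbb Z_B$ and has three ingredients.

1. A pseudorandom coloring assigns a long-code coordinate to each position in $\mathbb Z_P$. Every constraint of the game then appears, periodically repeated, along many multidimensional arithmetic progressions. On a progression, the constraint is a convolution of norm at most one.
2. Each progression receives its own frequency in $\mathbb Z_B$. The convolutions then act on orthogonal subspaces, so their norms do not add.
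3. These frequencies form a Sidon set. An uncertainty principle then shows that a position is useful only if a constant fraction of its $B$ lags is selected.

### 3.2. The Optimal Sparsity Inflation

**Theorem 3.2** (Linear inflation is necessary). *There is an absolute constant $c>0$ such that the following holds for all fixed $\kappa\ge4$ and $\gamma>0$. Given a stable $\theta^*\in\mathbb Q^d$ with $\kappa(A)\le\kappa$, an integer $s$ and a rational $t$, it is NP-hard to distinguish between*
$$\mathcal E_s\le t\qquad\text{and}\qquad\mathcal E_{c\kappa s}\ge t+d^{-\gamma}.$$

The proof is in Appendix B.

*Remark* 3.3 (Tightness and sample access). Axiotis & Sviridenko (2021) find in polynomial time a vector with $O(\kappa s)$ nonzero entries and risk within any inverse polynomial of $\mathcal E_s$. Theorem 3.2 is therefore sharp up to $c$. The factor $\kappa^2$ in the optimization guarantee of Yuan & Ding (2026) cannot be replaced by $o(\kappa)$ for any efficient method.

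A trajectory can be simulated from $\theta^*$, and $\mathcal E$ can be evaluated. Hence, unless NP = RP, no efficient estimator using polynomially many observations returns $c\kappa s$ lags with risk below $\mathcal E_s+d^{-\gamma}$.

### 3.3. Sparse Gaussian AR($d$) with Two Seasons

In Theorem 3.2, the benchmark is the best sparse approximation of a larger model. We now take the true model to be sparse, as Yuan & Ding (2026) do. With $\mathsf L$ the lag operator, consider
$$(1-\rho\mathsf L^p)(1-\rho\mathsf L^{p+1})Z_t=\sum_{i=1}^{s-3}\beta_iZ_{t-\ell_i}+E_t,\qquad d=p(p+1).\tag{4}$$

**Theorem 3.4** (Information–computation gap). *For every $\gamma>0$ there is an infinite family of stable models (4), with $\|\theta^*\|_0=s$ and $\|\theta^*\|_1\le4$, and a sample size $T\ge d^{1/\gamma}$ polynomial in $d$, such that the following hold.*

- **(Best subset)** *With probability $1-o(1)$, every solution $\hat\theta$ of (2) satisfies*
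$$\mathrm{supp}(\hat\theta)=\mathrm{supp}(\theta^*),\qquad\|\hat\theta-\theta^*\|\le T^{-3/4+\gamma},\qquad\mathcal E(\hat\theta)\le\frac{Cs\log d}{T}.$$
- **(Efficient methods)** *Unless* NP = RP, *no randomized polynomial-time estimator $\tilde\theta$ achieves any of the following with probability $2/3$ throughout the family, even if it is given $p$, $\rho$ and $s$:*
  1. $\mathrm{supp}(\tilde\theta)=\mathrm{supp}(\theta^*)$;
  2. $\|\tilde\theta-\theta^*\|\le T^{-1/2-\gamma}$;
  3. $\|\tilde\theta\|_0\le s$ *and* $\mathcal E(\tilde\theta)\le T^{-1/2-\gamma}$.

The proof is in Appendix C. Arrange the coefficients in a $p\times(p+1)$ table according to their residues. When $\rho$ is close to one, the data determine the row and column sums of this table much more accurately than its entries. Recovering the lags then amounts to finding the sparsest table with given margins, which is a packing problem.

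*Remark* 3.5 (The exponent $1/2$). On this family the lower bounds are tight up to $T^{O(\gamma)}$. Ordinary least squares has estimation error at most $T^{-1/2+\gamma}$. Keeping only the three seasonal terms gives excess risk at most $T^{-1/2}$.

## 4. Discussion

Stationarity does not remove the computational cost of poor conditioning in lag selection. At constant condition number, efficient methods need $\Theta(\kappa)$ times as many lags as the optimum. Near seasonal unit roots, the exact solution of (2) is polynomially more accurate than every efficient estimator.

Both results concern the worst case, and they do not contradict the success of exact sparse methods on typical data. The nonseasonal coefficients in Theorem 3.4 are slightly smaller than $T^{-1/2}$. This is necessary, because thresholded least squares finds substantially larger ones. Two questions remain open: whether the gap $d^{-\gamma}$ in Theorem 3.2 can be made a constant depending only on $\kappa$, and what the best value of $c$ is for Toeplitz designs.

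## A. Proofs for Section 3.1

The proof of Proposition 3.1 uses four lemmas.

**Lemma A.1** (Extension). *Let $\mathcal V\subseteq\mathbb R^\Omega$ be a subspace and $H\subseteq\Omega$. Suppose that $\|f1_H\|^2\le\alpha\|f\|^2$ for all $f\in\mathcal V$, where $\alpha<1$. Then every $r$ supported on $H$ agrees on $H$ with some $g\perp\mathcal V$ satisfying $\|g\|^2\le\|r\|^2/(1-\alpha)$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal V$. The operator $G=1_H(I-\Pi)1_H$ is at least $1-\alpha$ on $\mathbb R^H$. Take $g=(I-\Pi)G^{-1}r$. Then $g1_H=r$ and $\|g\|^2=r^\top G^{-1}r$. $\square$

**Lemma A.2** (Uncertainty). *Let $x_\tau=\tau+2n\tau^2$ for $\tau\in[n]$, and let $B>4x_n$. If $f:\mathbb Z_B\to\mathbb R$ has Fourier support in $\{\pm x_\tau\}$ and $H\subseteq\mathbb Z_B$ has density $\delta$, then $\|f1_H\|^2\le\sqrt{8\delta}\,\|f\|^2$.*

*Proof.* The sum $x_\tau+x_{\tau'}$ determines $\tau+\tau'$ and $\tau^2+\tau'^2$, and hence the pair $\{\tau,\tau'\}$. Write $f=F+\bar F$, where $F$ has frequencies in $\{x_\tau\}$. Expanding gives $\mathbb E|F|^4\le2(\mathbb E|F|^2)^2$ and $\mathbb Ef^2=2\mathbb E|F|^2$. Thus $\mathbb Ef^4\le8(\mathbb Ef^2)^2$, and Cauchy–Schwarz finishes the proof. $\square$

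Let $\Gamma=\mathbb Z_q^m\times\mathbb Z_2$, with the uniform probability measure. Let $\Xi$ be the set of characters $(x,i)\mapsto e^{2\pi\mathrm ijx_a/q}$ with $a\in[m]$ and $j\in\mathbb Z_q\setminus\{0\}$. The real functions in their span form the space
$$\mathcal V=\Big\{(x,i)\mapsto\sum_{a\in[m]}f_a(x_a):\ \mathbb Ef_a=0\Big\}.$$
For $H\subseteq\mathbb Z_q^m$, define the list $L(H)=\{a:\max_j\mathbb P(H\mid x_a=j)>1/4\}$.

**Lemma A.3** (Long code). *Let $H_0,H_1\subseteq\mathbb Z_q^m$ have density at most $1/32$. Then $|L(H_i)|\le q$. If $L(H_0)\cap L(H_1)=\emptyset$, there is a function $g\perp\mathcal V$ on $\Gamma$ that equals $1$ on $H=(H_0\times\{0\})\cup(H_1\times\{1\})$ and has $\mathbb Eg^2\le4\mathbb P(H)$.*

*Proof.* Each $a\in L(H_i)$ has $\mathrm{Var}(\mathbb E[1_{H_i}\mid x_a])\ge(7/32)^2/q$. These variances sum to at most $1/32$, so $|L(H_i)|\le q$.

Suppose the lists are disjoint, and put $H'=H_0\cap H_1$. Then $\mathbb P(H'\mid x_a=j)\le1/4$ for all $a$ and $j$. For $f=\sum_af_a\in\mathcal V$, independence gives $\mathbb E(\sum_{a\ne a'}f_af_{a'})^2\le2(\mathbb Ef^2)^2$. Separating the diagonal and off-diagonal terms of $f^2$,
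$$\mathbb E[f^21_{H'}]\le\Big(\tfrac14+\sqrt{2\mathbb P(H')}\Big)\mathbb Ef^2\le\tfrac12\mathbb Ef^2 .$$
Since $1_{H_0}+1_{H_1}\le1+1_{H'}$, we get $\mathbb E[f^21_H]\le\frac34\mathbb Ef^2$. Apply Lemma A.1. $\square$

Now fix a unique game with edge set $\mathsf E$ and no isolated vertices. A *color* is a pair $(u,x)$, where $u$ is a vertex and $x\in\mathbb Z_q^m$. Give it probability
$$\pi(u,x)=\deg(u)/Q,\qquad Q=2|\mathsf E|q^m .$$
For an edge $e=(u_0,u_1)$, define a pattern on $\Gamma$ by
$$\chi_e(x,0)=(u_0,x),\qquad\chi_e(x,1)=(u_1,x\circ\sigma_e^{-1}).$$
We regard functions on $\Gamma$ as periodic functions on $\mathbb Z^{m+1}$. Let $R$ be a constant multiple of $2q$, and put
$$\mathcal K=\{0,\dots,R-1\}^{m+1},\qquad\mathcal W=\{0,\dots,R^2-1\}^{m+1},\qquad W=|\mathcal W|.$$
If $e\in\mathsf E$ and $t\in\mathcal W$ are uniform, then $\chi_e(t)$ has law $\pi$.

Given a coloring of $\mathbb Z_P$, let $\Phi_e$ be the set of affine maps $\varphi(t)=y+t\cdot h$ from $\mathbb Z^{m+1}$ to $\mathbb Z_P$ that are injective on $\mathcal W+\mathcal K-\mathcal K$ and send each $t\in\mathcal W$ to a position of color $\chi_e(t)$. Write $\mathbb E[f\mid c]$ for the average of $f$ over the class of color $c$.

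**Lemma A.4** (Coloring). *For fixed $q,m,R$, one can find in polynomial time a prime $P$ and a coloring of $\mathbb Z_P$ with the following properties. Each color $c$ has between $\pi(c)P/2$ and $2\pi(c)P$ positions, and each $\Phi_e$ is nonempty. For all $e$, all distinct $t,t'\in\mathcal W$ and all $f,f':\mathbb Z_P\to[-1,1]$,*
$$\Big|\mathbb E_{\varphi\in\Phi_e}f(\varphi(t))f'(\varphi(t'))-\mathbb E[f\mid\chi_e(t)]\,\mathbb E[f'\mid\chi_e(t')]\Big|\le1/R.\tag{5}$$

*Proof.* Let $P$ be a prime of sufficiently large polynomial size. Partition $\mathbb Z_P$ into sets $I_c$ of density $\pi'(c)\in[0.9\pi(c),1.1\pi(c)]$. Take a random polynomial $F$ over $\mathbb Z_P$ of degree less than $4W$, and give $y$ the color $c$ when $F(y)\in I_c$. The colors are $4W$-wise independent. By Chebyshev's inequality, the class sizes are as claimed with probability $1-O(Q^2/P)$.

Fix $e,t,t'$, and let $\pi_*=\prod_{t''}\pi'(\chi_e(t''))$, where $t''$ ranges over $\mathcal W\setminus\{t,t'\}$. For a uniform affine map $\varphi$, put
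$$K(y,y')=\mathbb P\big(\text{every }\varphi(t'')\text{ has color }\chi_e(t'')\ \big|\ \varphi(t)=y,\ \varphi(t')=y'\big)-\pi_* .$$
Consider the nonnegative four-cycle average $\Box=\mathbb E\prod_{i,j\in\{1,2\}}K(y_i,y'_j)$ over independent uniform $y_i,y'_j$. It is an average over four maps $\varphi_{ij}$ that are independent given these points.

We claim that any two of the points $\varphi_{ij}(t'')$ coincide with probability $1/P$. Within one map this holds because the map is uniform. If $t''$ is off the line through $t$ and $t'$ modulo $P$, then $\varphi_{ij}(t'')$ is uniform and independent of the other maps. If it is on the line, then $\varphi_{ij}(t'')=(1-\lambda)y_i+\lambda y'_j$ with $\lambda\ne0,1$. These linear forms differ for different pairs $(i,j)$, which proves the claim.

When all the points are distinct, the four factors are independent and centered over the choice of $F$. Hence $\mathbb E_F\Box\le8W^2/P$. By Markov's inequality and a union bound, some $F$ has the right class sizes and satisfies $\Box\le P^{-1/2}$ for all $e,t,t'$. We find one by testing all $P^{4W}$ polynomials.

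Two applications of Cauchy–Schwarz give $|\mathbb E f(y)f'(y')K(y,y')|\le P^{-1/8}$ for all $f,f'$ bounded by one. A uniform map violates injectivity with probability $O_W(1/P)$. Writing $1_c$ for the indicator of a color class, we obtain
$$\mathbb E_\varphi\big[f(\varphi(t))f'(\varphi(t'))1_{\varphi\in\Phi_e}\big]=\pi_*\,\mathbb E[f1_{\chi_e(t)}]\,\mathbb E[f'1_{\chi_e(t')}]+O_W(P^{-1/8}).$$
For $f=f'=1$ the main term is at least $(2Q)^{-W}$. Dividing the two identities proves (5), since $W$ is a constant and $P$ is a large enough polynomial in $Q$. $\square$

*Proof of Proposition 3.1.* Apply Fact 2.1 with $\delta_0=1/(2000q^2)$, and then Lemma A.4. Below, $o(1)$ denotes a quantity that tends to zero as $R\to\infty$ with $q,m$ fixed, uniformly in the game and in $S$. We fix $R$ large at the end.

*Step 1: Construction.* A *task* is a pair $\tau=(e,\varphi)$ with $\varphi\in\Phi_e$. Give it probability $w_\tau=1/(|\mathsf E||\Phi_e|)$. Number the tasks $1,\dots,n$, and choose a prime $B>\max(P,4x_n)$ of polynomial size. Put $N=PB$, and identify $\mathbb Z_N$ with $\mathbb Z_P\times\mathbb Z_B$.

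For a task with $\varphi(t)=y_0+t\cdot h$, define operators on $\mathbb Z_P$ by
$$(M_{\tau,\xi}f)(y)=\mathbb E_{k\in\mathcal K}\,\xi(k)f(y+k\cdot h),\qquad\Psi_\tau=\sum_{\xi\in\Xi}M_{\tau,\xi}^*M_{\tau,\xi}.$$
The matrix $\Psi_\tau$ is circulant, and it is real because $\Xi$ is closed under conjugation. The characters in $\Xi$ are orthonormal on $\mathcal K$, so Bessel's inequality gives $0\preceq\Psi_\tau\preceq I$. Let $\Pi_\tau$ project onto the frequencies $\pm x_\tau$ in $\mathbb Z_B$, and set
$$\Psi^\circ=\sum_\tau\Psi_\tau\otimes\Pi_\tau .$$
This matrix is circulant on $\mathbb Z_N$, and $0\preceq\Psi^\circ\preceq I$.

Let $c_\tau(j)=\sqrt{2/B}\cos(2\pi x_\tau j/B)$. The *lift* of a family of functions $v_\tau:\mathcal W\to\mathbb R$ is
$$v=\sum_\tau\sqrt{w_\tau/W}\,(v_\tau\circ\varphi^{-1})\otimes c_\tau ,$$
where all functions are extended by zero. Orthogonality of the $c_\tau$ and injectivity of the maps give, for lifts $v$ and $v'$,
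$$\langle v,v'\rangle=\mathbb E_\tau\mathbb E_{t\in\mathcal W}\,v_\tau(t)v'_\tau(t),\qquad v^\top\Psi^\circ v=\frac1W\sum_{t\in\mathcal W-\mathcal K}\sum_{\xi\in\Xi}\mathbb E_\tau\big|\mathbb E_{k\in\mathcal K}\,\xi(k)v_\tau(t+k)\big|^2.\tag{6}$$
Call $t$ *interior* if $t+\mathcal K\subseteq\mathcal W$. In (6), $(1-o(1))W$ values of $t$ are interior and $o(W)$ are not. Let $b^\circ$ be the lift of the constant family $1$.

*Step 2: The satisfiable case.* Let $\ell$ satisfy a fraction $\mu\ge1/3$ of the edges. For a task on a satisfied edge, with $a=\ell(u_0)$, put
$$z_{0,\tau}=1,\qquad z_{1,\tau}(t)=q\,1[t_a\equiv0\bmod q]-1 .$$
On other tasks put both equal to zero. Let $z_0,z_1$ be the lifts.

On satisfied edges, $z_{1,\tau}$ lies in $\mathcal V$ and has mean square $q-1$. By (6), $\langle b^\circ,z_0+z_1\rangle=\|z_0\|^2=\mu$ and $\|z_1\|^2=(q-1)\mu$. Parseval's identity at the interior points gives $z_1^\top\Psi^\circ z_1\ge(1-o(1))\|z_1\|^2$.

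The sum $z_0+z_1$ is supported over positions whose color $(u,x)$ has $x_{\ell(u)}=0$. These colors have total probability $1/q$, so $\|z_0+z_1\|_0\le2N/q$.

*Step 3: List decoding.* Now suppose the game has value at most $\delta_0$, and let $S$ have density $\delta$. Let $S_y\subseteq\mathbb Z_B$ be its fiber over $y\in\mathbb Z_P$, with density $\delta_y$. Call $y$ *heavy* if $\delta_y>1/32$. Let $\nu_c$ be the fraction of heavy positions in the class of $c$, and put $H_u=\{x:\nu_{(u,x)}>1/2\}$. Markov's inequality and the bounds on class sizes give
$$\sum_c\pi(c)\nu_c\le64\delta,\qquad\mathbb E_u\mathbb P(H_u)\le128\delta,\tag{7}$$
where $u$ is drawn in proportion to its degree.

Call an edge *good* if $H_{u_0}$ and $H_{u_1}$ have density at most $1/32$ and $\sigma_e(L(H_{u_0}))\cap L(H_{u_1})=\emptyset$. By (7), at most a fraction $C\delta$ of the edges fail the density condition. Label each vertex uniformly from its list, when the list is nonempty. An edge that fails only the second condition is then satisfied with probability at least $q^{-2}$. So at most a fraction $C\delta+q^2\delta_0$ of the edges are not good.

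*Step 4: A certificate on the heavy positions.* For a good edge $e$, Lemma A.3 gives $g_e\perp\mathcal V$ such that $g_e(t)=1$ whenever $\nu_{\chi_e(t)}>1/2$, and $\mathbb Eg_e^2\le2\mathbb P(H_{u_0})+2\mathbb P(H_{u_1})$. For a task on $e$, with $\nu=\nu_{\chi_e(t)}$, define
$$v_\tau(t)=\begin{cases}1,&\text{if }\varphi(t)\text{ is heavy or }\nu>1/2,\\ (g_e(t)-\nu)/(1-\nu),&\text{otherwise.}\end{cases}$$
On the remaining edges put $v_\tau=g_e=1$, which is also orthogonal to $\mathcal V$. The lift $v$ agrees with $b^\circ$ on the whole fiber over every heavy position.

For fixed $e$ and $t$, the value $v_\tau(t)$ is a function of $\varphi(t)$, bounded in terms of $q$ and $m$ only. Its average over the class of $\chi_e(t)$ is $g_e(t)$. On good edges, the class average of its square is at most $3\nu+4g_e(t)^2$. Therefore (5), (6) and (7) give
$$\|v\|^2\le C\delta+q^2\delta_0+o(1).\tag{8}$$

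For distinct $t,t'\in\mathcal W$, (5) also gives $\mathbb E_{\varphi\in\Phi_e}v_\tau(t)v_\tau(t')=g_e(t)g_e(t')+o(1)$. Expanding the square at an interior $t$, where the diagonal terms contribute $o(1)$,
$$\mathbb E_{\varphi\in\Phi_e}\big|\mathbb E_k\,\xi(k)v_\tau(t+k)\big|^2=\big|\mathbb E_k\,\xi(k)g_e(t+k)\big|^2+o(1)=o(1),$$
because $g_e\perp\mathcal V$. The other terms in (6) are bounded and number $o(W)$. Thus $v^\top\Psi^\circ v=o(1)$.

*Step 5: Correcting the other positions.* Write $b^\circ_y$ and $v_y$ for the restrictions to the fiber over $y$. If $y$ is not heavy, Lemma A.2 lets us apply Lemma A.1 to $S_y$ with $\alpha=1/2$. We obtain $r_y$, orthogonal to all the frequencies $\pm x_\tau$, that equals $b^\circ_y-v_y$ on $S_y$. Using Lemma A.2 once more,
$$\|r_y\|^2\le2\|(b^\circ_y-v_y)1_{S_y}\|^2\le4\sqrt{8\delta_y}\,\|b_y^\circ\|^2+4\|v_y\|^2 .$$
Put $r_y=0$ at heavy positions. By (5) and Jensen's inequality,
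$$\sum_y\sqrt{\delta_y}\,\|b^\circ_y\|^2=\mathbb E_\tau\mathbb E_t\sqrt{\delta_{\varphi(t)}}\le\sqrt{2\delta}+o(1).$$
The vector $v+r$ agrees with $b^\circ$ on $S$. Since $r\perp v$ and $\Psi^\circ r=0$, (8) yields
$$\|v+r\|^2+q(v+r)^\top\Psi^\circ(v+r)\le C\sqrt\delta+5q^2\delta_0+o(1).$$
Here $C$ is absolute and $5q^2\delta_0=1/400$. Taking $R$ large completes the proof. $\square$

## B. Proofs for Section 3.2

*Proof of Theorem 3.2.* Apply Proposition 3.1 with $q=\lfloor\kappa/2\rfloor$. Put
$$\Lambda=2q,\qquad L=4q^2,\qquad D=\Lambda N,\qquad s=10qN .$$

*Step 1: From $\mathbb Z_N$ to $\mathbb Z$.* For $v\in\ell^2(\mathbb Z)$ and $t\in\mathbb Z$, define $m_t\in\mathbb R^{\mathbb Z_N}$ as follows. Its entry $m_t(j)$ is the average of the $\Lambda$ values $v_k$ with $t\le k<t+D$ and $k\equiv j\pmod N$. Define $\Psi$ by
$$v^\top\Psi v=\frac1N\sum_{t\in\mathbb Z}m_t^\top\Psi^\circ m_t .$$
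This form is translation invariant because $\Psi^\circ$ is circulant, and Jensen's inequality gives $0\preceq\Psi\preceq I$. So $J=q^{-1}I+\Psi$ is a convolution. Its symbol, also written $J$, is an even trigonometric polynomial of degree less than $D$, with values in $[1/q,1+1/q]$.

Let $I_y=(D+(y-1)N,\,D+yN]$. Let $b$ repeat $b^\circ$ on $I_1,\dots,I_L$ and vanish elsewhere. Define $\mathrm{gain}$ from $J$ and $b$ as in Section 3.1.

*Step 2: The satisfiable case.* Repeat $z_0,z_1$ on the same intervals to get $\bar z_0,\bar z_1$. At least $(L-\Lambda)N$ windows lie inside $I_1\cup\dots\cup I_L$, and for these the average of $\bar z_1$ is $z_1$. Hence $\bar z_1^\top\Psi\bar z_1\ge(1-1/q)\|\bar z_1\|^2$.

We have $J^{-1}\preceq qI$. Convexity of $x\mapsto1/(q^{-1}+x)$ on $[0,1]$ also gives $J^{-1}\preceq I+q(I-\Psi)$. Thus
$$(\bar z_0+\bar z_1)^\top J^{-1}(\bar z_0+\bar z_1)\le2q\|\bar z_0\|^2+4\|\bar z_1\|^2\le6qL\mu .$$
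The vector $z=(\bar z_0+\bar z_1)/(6q)$ has at most $8qN$ nonzero entries, and
$$\mathrm{gain}(z)\ge\frac{L\mu}{6q}\ge\frac L{18q}.\tag{9}$$

*Step 3: The unsatisfiable case.* Put $c_0=(125C_0)^{-2}$. Suppose $z$ has at most $c_0LN$ nonzero entries in $I_1\cup\dots\cup I_L$. For $y\in[L]$, let $v_y$ be the certificate from Proposition 3.1 for the support of $z$ in $I_y$. For other $y$, let $v_y=0$. The concatenation $v$ agrees with $b$ on the support of $z$.

A window that starts in $I_y$ has
$$m_t=\Lambda^{-1}(v_{y+1}+\dots+v_{y+\Lambda-1}+r),\qquad\|r\|^2\le\|v_y\|^2+\|v_{y+\Lambda}\|^2 .$$
By Cauchy–Schwarz, $v^\top\Psi v\le2\sum_yv_y^\top\Psi^\circ v_y+4\Lambda^{-2}\|v\|^2$. Now (3) and concavity of the square root give
$$\mathrm{gain}(z)\le\frac2q\sum_y\big(\|v_y\|^2+q\,v_y^\top\Psi^\circ v_y\big)\le\frac{2L}q\Big(C_0\sqrt{c_0}+\frac1{200}\Big)\le\frac L{36q}.\tag{10}$$

*Step 4: The autoregression.* By the Fejér–Riesz theorem, $J=c_*|A_0|^2$ for a stable real polynomial $A_0=1-\theta_0$ of degree at most $D$, where $c_*=\exp\int\log J\in[1/q,2]$. The vector $\theta_0$ solves the Yule–Walker equations for the spectral density $1/J$. This system has condition number at most $q+1$, and its entries come from a geometric series in $1-J/2$. So $\theta_0$ and $c_*$ can be computed in polynomial time.

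Set
$$\theta^*=\theta_0+\eta Jb .$$
This vector is supported on $[d]$, where $d=2D+LN$. Choose $\eta$ inverse polynomial in $N$, small enough that $|A-A_0|\le|A_0|/(1000q)$ on the circle. Then $A$ is stable by Rouché's theorem, and $\kappa(A)\le1.01(q+1)\le\kappa$.

Put $U=b^\top Jb\le2L$. For every $z$ supported on $[d]$, (1) gives
$$\mathcal E(\theta_0+\eta z)=\eta^2\int\frac{|z-Jb|^2}{|A|^2}=\Big(1\pm\frac1{400q}\Big)c_*\eta^2\big(U-\mathrm{gain}(z)\big).\tag{11}$$

In the satisfiable case, (9) applies to a vector $\theta_0+\eta z$ with at most $D+8qN=s$ nonzero entries. In the unsatisfiable case, put $c=c_0/10$, so that $c\kappa s\le c_0LN$. Since $\theta_0$ vanishes on $I_1,\dots,I_L$, (10) applies to $z=(\theta-\theta_0)/\eta$ for every $\theta$ with at most $c\kappa s$ nonzero entries. By (11), the resulting bounds on $\mathcal E_s$ and $\mathcal E_{c\kappa s}$ are computable and differ by at least
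$$c_*\eta^2\Big(\frac L{36q}-\frac{4L}{400q}\Big)\ge\frac{c_*\eta^2L}{60q}.$$

This gap is inverse polynomial, so it survives rounding $\theta^*$ to polynomially many bits. Finally, (10) places no restriction on lags outside $I_1,\dots,I_L$. We may therefore pad $\theta^*$ with polynomially many zeros until the gap exceeds $d^{-\gamma}$. $\square$

## C. Proofs for Section 3.3

A *packing instance* consists of integer item sizes $a_i$ and bin capacities $c_j$, written in unary. A *packing* is a map $i\mapsto j(i)$ with $\sum_{i:j(i)=j}a_i=c_j$ for every $j$.

**Lemma C.1.** *A circuit can be converted in polynomial time to a packing instance whose packings are in bijection with its satisfying assignments. Exactly one size and one capacity are negative, all others are positive, and $\sum_ia_i=\sum_jc_j=0$.*

*Proof.* We may assume the circuit consists of NAND gates and uses every input. Encode a gate $z=\mathrm{NAND}(x,y)$ by the equations
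$$w_{00}+w_{01}+w_{10}+w_{11}=1,\quad x+w_{00}+w_{01}=1,\quad y+w_{00}+w_{10}=1,\quad z+w_{11}=1$$
in Boolean variables, and require the output to equal $1$. Replace the occurrences of each variable by copies $x_1,x_2,\dots$, linked by $x_i+x_i'=1$ and $x_i'+x_{i+1}=1$. All new variables are determined by the inputs. Each equation now asks that exactly one of at most four variables be true, and each variable $x$ occurs $r_x\le3$ times.

Make a bin for each variable, a bin for each equation, and a sink. Join each variable $x$ to each of its equations by a wire of weight $1$, and to the sink by a wire of weight $r_x$. Number the wires $1,\dots,n$. Put $K=16n^4$, and give wire $w$ the tag $K^5+\sum_{i=1}^4w^iK^i$.

Each wire supplies two items. The *light* item has size equal to the tag, and the *heavy* item has size equal to the tag plus the weight. The capacity of an equation bin is the sum of its tags plus $1$. The capacity of the bin of $x$ is the sum of its tags plus $r_x$. The sink has the remaining total as its capacity.

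A bin other than the sink holds at most four items, so addition in base $K$ has no carries. The digits fix the number of items and the first four power sums of their wire indices. By Newton's identities, the bin holds exactly one item from each incident wire.

It follows that the bin of $x$ holds either the heavy item of its sink wire and no other heavy item, or exactly the heavy items of its equation wires. Call $x$ true in the first case. An equation bin is filled precisely when exactly one of its variables is true. The leftover items fill the sink. This gives the bijection.

Finally, add one item and one bin, both equal to minus the total size. The new bin must hold the new item and nothing else. $\square$

**The family of models.** Take an instance from Lemma C.1 with exactly one packing. Index its $k$ items, and its bins, starting from $2$. Let $p=8\|a\|_1$, and keep only instances in which $p$ exceeds a large constant. Fix an integer $r\ge\max(12,5/\gamma)$, and put
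$$d=p(p+1),\quad\varepsilon=d^{-r},\quad\rho=1-\varepsilon,\quad T=\varepsilon^{-2},\quad\lambda=\varepsilon/d^3,\quad s=k+3 .$$
Then $d^{10}\le T^\gamma$.

The *row* of a lag $\ell\in[d]$ is $\ell\bmod p$, and its *column* is $-\ell\bmod(p+1)$. A lag is determined by its row and column. The lag $\ell(i,j)=i(p+1)+jp$ has row $i$ and column $j$. Item and bin indices are at most $p/4$, so their lags lie in $[d]$. Define
$$A_0=(1-\rho z^p)(1-\rho z^{p+1}),\qquad Q=\sum_ia_iz^{\ell(i,j(i))},\qquad\bar Q=\sum_ia_iz^{\ell(i,2)}+\sum_jc_jz^{\ell(2,j)} .$$
Our model is $A=A_0-\lambda Q$. Its three seasonal lags are $\ell(0,1)$, $\ell(1,0)$ and $\ell(1,1)$. The comparison model $\bar A=A_0-\lambda\bar Q$ can be computed without knowing the packing.

**Lemma C.2** (The packing is hidden). *Both $A$ and $\bar A$ are stable, and $|A/A_0-1|\le1/100$ on the circle. The laws of $T+d$ observations under the two models are within total variation distance $C/p^3$.*

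*Proof.* Let $|z|=1$, $u=z^{p+1}$ and $w=z^p$. We have $|1-\rho u|\ge\varepsilon$ and $|1-u|\le2|1-\rho u|$, and likewise for $w$. Hence
$$|1-z|=|u-w|\le2|1-\rho u|+2|1-\rho w|\le4|A_0|/\varepsilon.\tag{12}$$
Both $Q$ and $\bar Q$ vanish at $1$, so both are bounded by $pd|1-z|$. Therefore $|\lambda Q|$ and $|\lambda\bar Q|$ are at most $4pd^{-2}|A_0|\le|A_0|/100$. Rouché's theorem gives stability.

The coefficient table $(m_{ij})$ of $Q-\bar Q$ has zero row and column sums, and $\sum|m_{ij}|\le3\|a\|_1$. Thus
$$|Q-\bar Q|=\Big|\sum_{i,j}m_{ij}(1-u^i)(1-w^j)\Big|\le p^3|A_0| .$$
The two spectral densities therefore agree within a factor $1\pm C\lambda p^3$. The same holds for the covariance matrices of the observations, in the semidefinite order. Their Kullback–Leibler divergence is at most $C(T+d)\lambda^2p^6\le C/p^6$. Apply Pinsker's inequality. $\square$

**Lemma C.3** (Decoding). *If $\|\theta\|_0\le s$ and $\mathcal E(\theta)\le\varepsilon d^{-10}$, then $\mathrm{supp}(\theta)=\mathrm{supp}(\theta^*)$ and $\|\theta-\theta^*\|_\infty\le C\sqrt{d\varepsilon\mathcal E(\theta)}$.*

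*Proof.* Put $v=\theta-\theta^*$ and $\mathcal E=\mathcal E(\theta)$. By (1), $\|v\|\le5\sqrt{\mathcal E}$. The function $v/A_0$ is analytic in the disk, and its $L^2$ norm on the circle is at most $2\sqrt{\mathcal E}$. Cauchy–Schwarz on its Taylor series bounds it by $2\sqrt{\mathcal E/\varepsilon}$ on $|z|=\rho$.

If $\zeta^p=1$ or $\zeta^{p+1}=1$, then $|A_0(\rho\zeta)|\le2(p+2)\varepsilon$. Hence
$$|v(\zeta)|\le|v(\rho\zeta)|+\varepsilon d^{3/2}\|v\|\le C\sqrt{d\varepsilon\mathcal E}=:\Delta .$$
By Fourier inversion, every row sum and column sum of $v$ is at most $\Delta$ in absolute value. Moreover, $\Delta\le C\lambda d^{-3/2}<\lambda/(k+1)$.

Since $\|v\|<1/2$, the support of $\theta$ contains the three seasonal lags, which lie in rows and columns $0$ and $1$. Each of the $k$ item rows of $\theta$ has a nonzero sum. As $s=k+3$, item row $i$ contains exactly one lag of $\theta$, with coefficient $\lambda a_i\pm\Delta$, and there are no further lags.

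The sizes of the items placed in bin column $j$ sum to $c_j$ up to an error of $(k+1)\Delta/\lambda<1$. Being integers, they sum to $c_j$ exactly. The negative bin must use the negative item. Items outside the bin columns are therefore positive and have total size zero, so there are none. Thus $\theta$ describes a packing, and uniqueness gives $\mathrm{supp}(\theta)=\mathrm{supp}(\theta^*)$.

The sums over row $0$, column $0$ and row $1$ now bound the errors of the three seasonal coefficients by $2\Delta$. $\square$

*Proof of Theorem 3.4.*

- **(Best subset)** Write $A_0=\prod_{i=0}^d(1-\bar\alpha_iz)$, padding with $\alpha_i=0$. Then $|\alpha_i|\le1-\varepsilon/(p+1)$. The Takenaka–Malmquist functions
$$\frac{\sqrt{1-|\alpha_j|^2}}{1-\bar\alpha_jz}\prod_{i<j}\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad0\le j\le d,$$
form an orthonormal basis of $\{v/A_0:\deg v\le d\}$. Each has squared modulus at most $2(p+1)/\varepsilon$ on the circle. So if $v^\top\Sigma v=1$, the series $v^\top X_t$ has spectral density at most $Cd^2/\varepsilon$. Its $T\times T$ covariance matrix has trace $T$ and norm at most $Cd^2/\varepsilon$.

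  Let $\hat\Sigma=T^{-1}\sum_tX_tX_t^\top$. Bernstein's inequality for weighted sums of $\chi^2$ variables gives
$$\mathbb P\big(|v^\top\hat\Sigma v-1|>1/4\big)\le2\exp\big(-T\varepsilon/(Cd^2)\big).$$
Since $T\varepsilon\ge d^{12}$, a union bound over a $1/4$-net of size $9^d$ gives $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$ with probability $1-o(1)$.

  For fixed $v$ with $v^\top\Sigma v=1$, the exponential martingale inequality gives
$$\mathbb P\Big(\sum_tE_t\,v^\top X_t>x,\ \ v^\top\hat\Sigma v\le\tfrac32\Big)\le e^{-x^2/(3T)} .$$
Take $1/2$-nets in the $\Sigma$-norm on all supports of size $2s$. They contain at most $(5d)^{2s}$ points in total. With probability $1-o(1)$, every $2s$-sparse $v$ then satisfies $\sum_tE_t\,v^\top X_t\le C\sqrt{Ts\log d\cdot v^\top\Sigma v}$.

  For $v=\hat\theta-\theta^*$, optimality in (2) gives $Tv^\top\hat\Sigma v\le2\sum_tE_t\,v^\top X_t$. Hence $\mathcal E(\hat\theta)\le Cs\log d/T\le\varepsilon d^{-10}$. Lemma C.3 now yields exact recovery and
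$$\|\hat\theta-\theta^*\|\le Cs\sqrt{d\log d}\;T^{-3/4}\le T^{-3/4+\gamma}.$$

- **(Efficient methods)** Under each of the three guarantees, the $s$ largest entries of $\tilde\theta$ in absolute value form the support of $\theta^*$. For the first, this is immediate. For the second, it holds because $T^{-1/2-\gamma}\le\varepsilon d^{-10}<\lambda/2$, while every nonzero entry of $\theta^*$ has size at least $\lambda$. For the third, it is Lemma C.3. The support determines the packing.

  Given a circuit with exactly one satisfying assignment, compute $\bar A$ and sample a stationary trajectory from it. This takes polynomial time, because its autocovariances solve a rational linear system. Run the estimator on this trajectory. By Lemma C.2, we obtain the packing, and hence the assignment, with probability at least $2/3-o(1)$. Fact 2.2 gives NP = RP. $\square$

*Verification of Remark 3.5.* The best subset argument with $s=d$ gives excess risk at most $Cd\log d/T$ for ordinary least squares. The estimation bound follows from $\|\theta-\theta^*\|\le5\sqrt{\mathcal E(\theta)}$. For the three seasonal terms, use the first inequality in (12) and $\int|1-\rho u|^{-2}\le1/\varepsilon$ to get
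$$\mathcal E(1-A_0)=\lambda^2\int|Q/A|^2\le C\lambda^2p^2d^2/\varepsilon\le T^{-1/2}.\qquad\square$$
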